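# Packing and Covering Non-Convex $\ell_\alpha$ Balls: The Optimal Net Constant for the Restricted Quasiconvexity Isometry Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnan's theorem on the Restricted Quasiconvexity Isometry Property (RQIP) uses $\epsilon$-nets of size $(C_{\rm net}/\epsilon)^k$ in the unit ball of $\ell_\alpha^k$, $0<\alpha<1$, with $C_{\rm net}$ of order $4^{1/\alpha}$. We show that the best constant valid for all $k$ and $\epsilon$ has order $\alpha^{-1/2}$. We also determine the largest size of an $\epsilon$-separated set, for all $k,\alpha,\epsilon$, up to a factor $C^k$ with $C$ absolute. The corresponding constant has order $1/\alpha$, and the extremal examples come from class field towers. Finally, if the centres may lie outside the ball, nets attain the volume bound $\epsilon^{-k}$ up to a polynomial in $k/\alpha$. Such nets suffice for verifying RQIP.

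*MSC2020:* 52C17; 41A46; 60E07.

## 1 Introduction

Proofs of the Restricted Isometry Property [3] for random matrices usually check a finite net of sparse vectors and then pass to all of them. Krishnan [13] follows this plan for symmetric $\alpha$-stable ($S\alpha S$) matrices with $0<\alpha<1$. For $0<p<\alpha$, his $(\delta,k)$-*Restricted Quasiconvexity Isometry Property* (RQIP) asks that
$$(1-\delta)\|x\|_\alpha^p\le \frac{\|\Omega x\|_p^p}{M\,C_{\alpha,p}\gamma^p}\le(1+\delta)\|x\|_\alpha^p \tag{1.1}$$
for every $k$-sparse $x\in\mathbb R^N$. Here $\Omega$ has $M$ rows and $C_{\alpha,p}\gamma^p$ is a normalizing constant. The geometric input is [13, Lemma 2.3]: the $k$-sparse $\ell_\alpha$ unit ball has an $\epsilon$-net of size at most
$$\binom Nk\Big(\frac{C_{\rm net}}{\epsilon}\Big)^k,\tag{1.2}$$
with $C_{\rm net}=2\cdot4^{1/\alpha-1}+2^{1/\alpha-1}$. Remark 2.4 of that paper draws attention to the growth of this constant as $\alpha\to0$. We determine how far it can be reduced.

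Entropy numbers of $\ell_\alpha$ balls have long been known up to constants depending on $\alpha$; see the survey of Kossaczká and Vybíral [12]. The volume argument of Hinrichs, Kolleck and Vybíral [11], reproduced in [12, Lemma 7], bounds $\epsilon$-separated sets by $(1+2\epsilon^{-\alpha})^{k/\alpha}$. This is the best general estimate we know of, and its constant is still exponential in $1/\alpha$.

More is known for convex bodies. Rogers [17] covered the Euclidean ball within a polynomial factor of the volume bound. Chen, He and Wu [4] showed that the volume bound is asymptotically sharp for covering a simplex by $2^k$ homothets. Among convex $\ell_p$ balls, the recent preprint [9] shows that this happens exactly for $p=1,2,\infty$. The closest work in the non-convex range is by Dytso, Bustin, Poor and Shamai [7, 8]. They proved that the law with density proportional to $e^{-|x|^\alpha}$ is self-decomposable, and hence attains Shannon's rate-distortion lower bound. That result concerns the average error for one random source, whereas a net must serve every point.

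Let $B$ be the unit ball of $\ell_\alpha^k$, with $\alpha,\epsilon\in(0,1)$. Write $\mathcal P$ for the largest size of an $\epsilon$-separated subset of $B$. Write $\mathcal N$ and $\mathcal N_{\rm ext}$ for the smallest sizes of $\epsilon$-nets of $B$ with centres in $B$ and in $\mathbb R^k$, respectively. The proof in [13] actually bounds $\mathcal P$. Our packing theorem states that, with absolute constants $c,C>0$,
$$c^k\le \frac{\epsilon^k\,\mathcal P}{\max\Big\{\dfrac1{\sqrt\alpha},\ \dfrac1{\alpha\log(e/\epsilon)}\Big\}^{k-1}}\le C^k .$$
So the best constant in a bound for all separated sets has order $1/\alpha$. Optimal nets are much smaller. Our covering theorems show that the least admissible $C_{\rm net}$ in (1.2) has order $\alpha^{-1/2}$, and that
$$\epsilon^{-k}\le\mathcal N_{\rm ext}\le 140\,(k/\alpha)^{5/2}\log(2k/\alpha+3)\,\epsilon^{-k}.$$
The same upper bound holds for $\mathcal N$ with an extra factor $2^k$. Thus, as $k/\log(e/\alpha)\to\infty$, one can take $C_{\rm net}=1+o(1)$ with unrestricted centres and $C_{\rm net}=2+o(1)$ with centres in the ball.

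The proofs have two main ingredients. (i) We place lattices from totally real number fields in logarithmic coordinates. The use of number fields for codes and packings goes back to Lenstra [14] and to Litsyn and Tsfasman [15]. (ii) We prove a maximum principle for a truncation of the kernel $e^{-\lambda\|x\|_\alpha^\alpha}$. It rests on an infinitesimal form of the self-decomposability in [7], which we derive from a theorem of Bosch and Simon [2] on stable densities. We also use two standard devices, reverse water-filling [6, Chapter 10] and greedy covering [16].

## 2 Preliminaries

We fix notation and then prove one lemma for the packing theorem and two for the covering theorem.

**Definition 2.1.** Let $k\ge1$ and $\alpha,\epsilon\in(0,1)$. Put $\rho(x)=\sum_{i=1}^k|x_i|^\alpha$ and $B=\{\rho\le1\}$. Set
$$n=k/\alpha,\qquad D=\epsilon^\alpha,\qquad L=\log(1/\epsilon),\qquad W=\min\{1+L,\ \alpha^{-1/2}\}.$$
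A set is *$\epsilon$-separated* if $\rho(x-x')>D$ for all distinct $x,x'$ in it. A set $Y$ is an *$\epsilon$-net* of $B$ if $B\subset Y+\epsilon B$.

The function $\rho(x-y)$ is a metric, $D^n=\epsilon^k$, and $1\le W\le\alpha^{-1/2}$. By volume comparison, and because maximal separated sets are nets,
$$\epsilon^{-k}\le\mathcal N_{\rm ext}\le\mathcal N\le\mathcal P.$$
The letters $c,C$ denote positive absolute constants, and $\operatorname{av}$ denotes the average over $i=1,\dots,k$. We use Stirling's bounds in the form
$$\sqrt t\,(t/e)^t\le\Gamma(1+t)\le e\sqrt t\,(t/e)^t,\qquad t\ge1.\tag{2.1}$$

**Lemma 2.2 (Sets with Large Product Distance).** *Let $S\subset\mathbb R^k$ be bounded and measurable, and let $h>0$. There is a finite $T\subset S$ with $|T|\ge(c/h)^k\operatorname{Vol}(S)$ such that $\prod_i|t_i-t_i'|\ge h^k$ for all distinct $t,t'\in T$.*

*Proof.* By scaling, assume $h=1$. By the Golod–Shafarevich theorem [10] (see [5, Chapter IX]), some real quadratic field has an infinite Hilbert 2-class field tower. Let $d$ be its discriminant. A finite 2-group has subgroups of every index dividing its order. The tower therefore contains a totally real field of each degree $K=2^j\ge2$, and this field has discriminant $d^{K/2}$.

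Choose $k\le K\le2k$. The real embeddings map the ring of integers onto a lattice in $\mathbb R^K$ of covolume $d^{K/4}\le d^{k/2}$. By averaging, some translate of this lattice has at least $d^{-k/2}\operatorname{Vol}(S)$ points in $S\times[0,1]^{K-k}$.

The difference $v$ of two such points comes from a nonzero algebraic integer, so $\prod_{i\le K}|v_i|\ge1$. As $|v_i|\le1$ for $i>k$, also $\prod_{i\le k}|v_i|\ge1$. Project onto the first $k$ coordinates. ∎

Let $f(x)=e^{-|x|^\alpha}$ and $f_+=f\mathbf 1_{[0,\infty)}$.

**Lemma 2.3 (Convolution Identities).** *There is an even function $\Pi\ge0$, convex on $(0,\infty)$, with*
$$\textstyle\int\Pi=1+\alpha,\qquad f*\Pi=\alpha(1+|x|^\alpha)f.$$
*There is also a function $\Pi_+\ge0$, supported and nonincreasing on $(0,\infty)$, with $\int\Pi_+=1$ and $f_+*\Pi_+=\alpha|x|^\alpha f_+$.*

*Proof.* A function $g$ on $(0,\infty)$ is *hyperbolically completely monotone* (HCM) if, for each $u>0$, $g(uv)g(u/v)$ is completely monotone in $v+1/v$. This property is preserved under multiplication by powers and under the substitution $x\mapsto\text{const}/x$. We use three published facts.

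- The positive $\beta$-stable density is HCM for $\beta\le1/2$ [2].
- The function $e^{-x^\alpha}$ is HCM [1, Chapter 5].
- If $V$ has an HCM density, then by [1, Theorem 5.1.2] there are $a\ge0$ and a positive measure $U$ on $(0,\infty)$ with
$$\mathbb E e^{-wV}=\exp\Big(-aw-\int\log(1+w/s)\,U(ds)\Big),\qquad w\ge0.\tag{2.2}$$

If the left side of (2.2) is asymptotic to a positive multiple of $w^{-\kappa}$ as $w\to\infty$, then $a=0$ and $U$ has mass $\kappa$. To see this, divide the exponent by $\log w$, and apply Fatou's lemma and then dominated convergence.

Let $g$ be the positive $(\alpha/2)$-stable density, so that $f(x)=\int e^{-sx^2}g(s)\,ds$. Taking Fourier transforms gives $\hat f(t)/\hat f(0)=\mathbb Ee^{-t^2V}$, where $V$ has density proportional to $v^{-3/2}g(1/(4v))$. This density is HCM. Since $\hat f/2\pi$ is an $S\alpha S$ density, $\hat f(t)$ is asymptotic to a positive multiple of $|t|^{-1-\alpha}$. Hence $a=0$ and $U$ has mass $(1+\alpha)/2$.

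Define $\Pi(x)=\int\sqrt s\,e^{-\sqrt s|x|}\,U(ds)$. It has the stated shape and integral, and
$$-\frac{t\hat f'(t)}{\hat f(t)}=\int\frac{2t^2}{s+t^2}\,U(ds)=1+\alpha-\hat\Pi(t).$$
Now $-t\hat f'$ is the transform of $(xf)'=(1-\alpha|x|^\alpha)f$. This proves the first identity, at every point by continuity.

The Laplace transform of $f_+$ is asymptotic to $1/w$. After normalization it therefore has the form (2.2), with $a=0$ and a measure $U_+$ of mass one. Put $\Pi_+(x)=\int se^{-sx}\,U_+(ds)$ for $x>0$. The same calculation with Laplace transforms gives $(xf_+)'=f_+-f_+*\Pi_+$, which is the second identity. ∎

**Lemma 2.4 (Truncated Convolutions).** *For each $r>0$ there are measures $\Lambda_r$ on $\mathbb R$ and $\Lambda_r^+$ on $(0,\infty)$, each of mass at most $4r+14/\alpha$, such that for all $b>0$ with $b^\alpha\le r$,*
$$e^{b^\alpha}\int_{-b}^b\Pi(z-v)f(v)\,dv\le\Lambda_r([z-b,z+b])\qquad(|z|>b),$$
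$$e^{b^\alpha}\int_0^b\Pi_+(z-v)f(v)\,dv\le\Lambda_r^+([z-b,z])\qquad(z>b).$$

*Proof.* Put $\beta=\alpha/(1+\alpha)$ and
$$\ell(s)=2\alpha|s|^{\alpha-1}e^{-\beta(|s|^\alpha-r)_+}.$$
Give $\Lambda_r$ the density $e\Pi+\ell$. Its mass is $e(1+\alpha)+4r+4/\beta\le4r+14/\alpha$.

Let $J$ be the left side of the first inequality. By symmetry, assume $z>b$. If $b\le1$, then $J\le e\int_{z-b}^{z+b}\Pi$, as required.

Suppose $b>1$. By convexity, $A(v)=\Pi(z-v)+\Pi(z+v)$ is nondecreasing on $[0,z)$. Its $f$-weighted average over $[0,b]$ is therefore at most that over $[0,z]$. Also $\int_0^zAf\le(f*\Pi)(z)$. With $H(u)=\int_0^1e^{u(1-s^\alpha)}ds$, Lemma 2.3 gives
$$J\le e^{b^\alpha}\,\frac{\int_0^bf}{\int_0^zf}\,\alpha(1+z^\alpha)e^{-z^\alpha}=\alpha(1+z^\alpha)\frac{b\,H(b^\alpha)}{z\,H(z^\alpha)}.$$
The function $\log H$ is convex with derivative $\beta$ at zero, so $H(b^\alpha)/H(z^\alpha)\le e^{-\beta(z^\alpha-b^\alpha)}$. Since $z>1$ and $\ell$ decreases on $(0,\infty)$, we obtain $J\le b\,\ell(z)\le\int_{z-b}^z\ell$.

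For the second inequality, use the density $e\Pi_++\ell$ on $(0,\infty)$. The same argument applies with the nondecreasing function $A(v)=\Pi_+(z-v)$. ∎

## 3 Proof of the Packing Theorem

**Theorem 3.1 (Packing Theorem).** *For all $k\ge1$ and $\alpha,\epsilon\in(0,1)$,*
$$c^k(\alpha W)^{1-k}\epsilon^{-k}\le\mathcal P\le C^k(\alpha W)^{1-k}\epsilon^{-k}.$$
*In particular, $c/\alpha\le\sup_{k,\epsilon}\epsilon\,\mathcal P^{1/k}\le C/\alpha$.*

*Proof.* **Step 1: Construction.** For $t\in\mathbb R^k$, put $x_i=k^{-1/\alpha}e^{t_i}$ and $s_i=e^{\alpha t_i}$, so that $\rho(x)=\operatorname{av}s_i$. Let $\sigma=1/(2W)\in[\alpha/2,1/2]$ and
$$S=\{t:\ |s_i-1|\le\sigma\text{ for all }i,\quad 1-\alpha/2\le\operatorname{av}s_i\le1\}.$$

The average of independent uniform variables on $[-\sigma,\sigma]$ has a symmetric unimodal density on that interval. It therefore lies in $[-\alpha/2,0]$ with probability at least $\alpha/(4\sigma)$. So in the variables $s$, our region has volume at least $W^{1-k}\alpha/2$. Since $dt_i=ds_i/(\alpha s_i)$ and $s_i\le3/2$,
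$$\operatorname{Vol}(S)\ge3^{-k}(\alpha W)^{1-k}.$$
Lemma 2.2 with $h=e^4\epsilon$ now gives at least $c^k(\alpha W)^{1-k}\epsilon^{-k}$ points $x\in B$.

**Step 2: Separation.** Take two of these points and put $y_i=|t_i-t_i'|$. Then $\operatorname{av}\log y_i\ge4-L$.

Suppose first that $W=\alpha^{-1/2}$. The inequality $\log s\ge(s-1)-(s-1)^2$, valid for $s\ge1/2$, gives $\operatorname{av}\log s_i\ge-\alpha$, and likewise for $s'$. Also $|e^{t_i}-e^{t_i'}|\ge e^{(t_i+t_i')/2}y_i$. By the AM–GM inequality,
$$\rho(x-x')\ge\operatorname{av}\big(\sqrt{s_is_i'}\,y_i^\alpha\big)\ge e^{-\alpha}h^\alpha>D.$$

Suppose next that $W=1+L$. We have $|s_i-s_i'|\ge\alpha y_i/2$. From $1-e^{-y}\ge y/(1+y)$ we get $(1-e^{-y})^\alpha\ge1-\alpha\log(1+1/y)$. Hence
$$\begin{aligned}
k|x_i-x_i'|^\alpha&=\max(s_i,s_i')\,(1-e^{-y_i})^\alpha\\
&\ge\frac{s_i+s_i'}2+\frac{\alpha y_i}4-\alpha(1+\sigma)\log(1+1/y_i)\\
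&\ge\frac{s_i+s_i'}2-\frac{3\alpha}2+\alpha(1+\sigma)\log y_i.
\end{aligned}$$
The last line uses $y/4-\frac32\log(1+y)\ge-\frac32$ for $y\ge0$. Averaging, and using $\sigma L\le1/2$ and $\alpha L^2\le1$, we find
$$\rho(x-x')\ge1-\alpha L+\frac{3\alpha}2>1-\alpha L+\frac{\alpha^2L^2}2\ge D.$$
This proves the lower bound.

**Step 3: Covering by Boxes of Small Diameter.** At the cost of a factor $2^k$, it suffices to prove the upper bound in $B_+=B\cap[0,\infty)^k$. Let $m=\lceil n\rceil+k$, so that $1+\alpha\le m/n\le1+2\alpha$. Rounding each $nx_i^\alpha$ upwards shows that $B_+$ is covered by the boxes
$$Q_a=\prod_i\big[0,(a_i/n)^{1/\alpha}\big],$$
where the $a_i$ are positive integers with sum $m$.

Put $\omega=\alpha W/4\le1/4$ and $D_1=Dn/m$. Then
$$D_1\le\frac1{(1+\alpha L)(1+\alpha)}\le\frac1{1+4\omega}\le1-\omega,\qquad D_1^{-n}\le e^{2k}\epsilon^{-k}.$$
Fix $a$, and now write $s_i=ka_i/m$, so that $\operatorname{av}s_i=1$. Choose $\theta$ with $\operatorname{av}\min(s_i,\theta)=1-\omega$, and set
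$$d_i=\frac{D\min(s_i,\theta)}{k(1-\omega)}.$$
Then
$$\sum_id_i=D,\qquad \frac{a_i/n}{d_i}=\frac{1-\omega}{D_1}\max\Big(1,\frac{s_i}\theta\Big)\ge1.$$

A box with sides $d_i^{1/\alpha}$ contains at most one point of an $\epsilon$-separated set. Since $\operatorname{av}(s_i-\theta)_+=\omega$, the number of such boxes needed to cover $Q_a$ is at most
$$2^k\prod_i\Big(\frac{a_i/n}{d_i}\Big)^{1/\alpha}\le2^kD_1^{-n}\exp\big(n\omega(\theta^{-1}-1)\big).\tag{3.1}$$

**Step 4: Summing over the Boxes.** Let $\Delta=\operatorname{av}(1-s_i)_+=\frac12\operatorname{av}|s_i-1|\le1$. The identity $\theta=1-\omega+\operatorname{av}(\theta-s_i)_+$ gives first $\theta\ge1-\omega$ and then $\theta\ge1-2\omega+\Delta$. Hence $\theta^{-1}-1\le4\omega-\Delta/2$.

As $4n\omega^2\le k/4$ and $m\le3n$, the quantity (3.1) is at most
$$C^k\epsilon^{-k}\exp\Big(-\frac{\alpha W}{48}\sum_i\Big|a_i-\frac mk\Big|\Big).$$
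The entry $a_k$ is determined by the others. Summing over each of $a_1,\dots,a_{k-1}$ contributes a factor of at most $98/(\alpha W)$. This proves the upper bound.

The final assertion follows from $W\ge1$, and from letting $k\to\infty$ with $\epsilon=1/2$. ∎

## 4 Proof of the Covering Theorems

**Theorem 4.1 (Covering Theorem).** *Let $k\ge1$, $\alpha,\epsilon\in(0,1)$, and $A_n=140\,n^{5/2}\log(2n+3)$. Then*
$$\mathcal N_{\rm ext}\le A_n\,\epsilon^{-k}\qquad\text{and}\qquad\mathcal N\le A_n\,(2/\epsilon)^k.$$

*Proof.* Let $F\subset B$ be finite, and let $\mu=\max_y|F\cap(y+\epsilon B)|$. The main task is to prove
$$|F|\le50\,n^{3/2}\epsilon^{-k}\mu.\tag{4.1}$$

**Step 1: A Differential Inequality.** For $\lambda>0$, define
$$E_\lambda(z)=\lambda^ne^{-\lambda\rho(z)},\qquad K_\lambda=E_\lambda\mathbf 1_{\{\rho>D\}},\qquad T_\lambda g(z)=\sum_i\int g(z-\lambda^{-1/\alpha}se_i)\,\Pi(s)\,ds.$$
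Lemma 2.3 gives $T_\lambda E_\lambda=\alpha(k+\lambda\rho)E_\lambda$, and therefore
$$\alpha\lambda\,\partial_\lambda E_\lambda+T_\lambda E_\lambda=(1+\alpha)kE_\lambda.\tag{4.2}$$
We claim that, at every point $z$,
$$\alpha\lambda\,\partial_\lambda K_\lambda+T_\lambda K_\lambda-(1+\alpha)kK_\lambda\ge-\lambda^ne^{-\lambda D}\sum_i\int\mathbf 1_{\epsilon B}(z-\lambda^{-1/\alpha}se_i)\,\Lambda_{\lambda D}(ds).\tag{4.3}$$

If $\rho(z)\le D$, the left side is $T_\lambda K_\lambda(z)\ge0$. If $\rho(z)>D$, it equals $-T_\lambda(E_\lambda\mathbf 1_{\epsilon B})(z)$ by (4.2). The $i$-th term of $T_\lambda(E_\lambda\mathbf 1_{\epsilon B})(z)$ vanishes unless
$$b^\alpha:=\lambda\Big(D-\sum_{j\ne i}|z_j|^\alpha\Big)>0.$$
In that case $\xi=\lambda^{1/\alpha}z_i$ satisfies $|\xi|>b$, and the term equals
$$\lambda^ne^{-\lambda D}\,e^{b^\alpha}\int_{-b}^b\Pi(\xi-v)f(v)\,dv.$$
The $i$-th integral in (4.3) equals $\Lambda_{\lambda D}([\xi-b,\xi+b])$, so Lemma 2.4 proves the claim.

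**Step 2: The Maximum Principle.** Put
$$u_\lambda(y)=\sum_{x\in F}K_\lambda(x-y),\qquad G(\lambda)=\sup_yu_\lambda(y).$$
The function $G$ is lower semicontinuous and at most $|F|\lambda^ne^{-\lambda D}$.

Sum (4.3) over $z=x-y$ with $x\in F$. The terms $T_\lambda K_\lambda$ total at most $(1+\alpha)kG(\lambda)$. For each $i$ and $s$, the indicators total at most $\mu$. With $q=(1+\alpha)n$, we obtain
$$\partial_\lambda u_\lambda\ge\frac q\lambda(u_\lambda-G)-\psi,\qquad\psi(\lambda)=n\mu\,\lambda^{n-1}e^{-\lambda D}\Big(4\lambda D+\frac{14}\alpha\Big).$$
Multiply by $\lambda^{-q}$, integrate to infinity, and take the supremum over $y$. This gives
$$G(\lambda)\le\Phi(\lambda):=\lambda^q\int_\lambda^\infty\big(qs^{-q-1}G(s)+s^{-q}\psi(s)\big)\,ds.$$

The function $\Phi$ is locally absolutely continuous and tends to zero at infinity. Almost everywhere, $\Phi'=(q/\lambda)(\Phi-G)-\psi\ge-\psi$. Using $1/\alpha\le n$, we conclude that
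$$G(n)\le\int_0^\infty\psi\le18\,n\mu\,\Gamma(n+1)\,\epsilon^{-k}.$$
On the other hand, $G(n)\ge u_n(0)\ge(|F|-\mu)(n/e)^n$. Now (2.1) and $18e+1<50$ give (4.1).

**Step 3: Greedy Covering.** Let $\tau=D/(n+1)$. Let $F_0\subset B$ be a maximal set with pairwise $\rho$-distances greater than $\tau$. Comparing volumes gives
$$|F_0|\le(1+2/\tau)^n\le(2n+3)^n\epsilon^{-k}.$$
Apply (4.1) with $D-\tau$ in place of $D$, noting that $(D-\tau)^{-n}\le e\,\epsilon^{-k}$. For any subset of $F_0$, some ball of $\rho$-radius $D-\tau$ contains at least a fraction $1/R$ of it, where $R=50e\,n^{3/2}\epsilon^{-k}$.

After $\lceil Rn\log(2n+3)\rceil$ greedy choices, at most $\epsilon^{-k}$ points of $F_0$ remain uncovered. Add these points as centres. Enlarging every $\rho$-radius to $D$ covers $B$, and the number of centres is at most $A_n\epsilon^{-k}$.

**Step 4: Centres in the Ball.** Repeat Steps 1–3 with $B_+,\Pi_+,\Lambda_r^+$ in place of $B,\Pi,\Lambda_r$. Multiply $E_\lambda$ by the indicator of $[0,\infty)^k$, and restrict $y$ to that orthant in the definitions of $\mu$ and $G$. The shifts $y\mapsto y+\lambda^{-1/\alpha}se_i$ now have $s>0$, so they preserve this restriction.

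By the second parts of Lemmas 2.3 and 2.4, relations (4.2) and (4.3) hold with $k$ in place of $(1+\alpha)k$. Step 2 runs with $q=n$, and all the numerical bounds are unchanged.

If $y\ge0$ and $y+\epsilon B_+$ contains a point $x\in B_+$, then $0\le y\le x$ coordinatewise, so $y\in B$. Hence $B_+$ has a net of size at most $A_n\epsilon^{-k}$ with centres in $B$. Reflect it into the $2^k$ orthants. ∎

We next find the order of the best constant that works in every dimension.

**Theorem 4.2 (Optimal Net Constant).** *Let $k\ge2$ and $\alpha\in(0,1)$.*

*(a) For every $\epsilon\in(0,1)$, we have $\mathcal N\le C^kW^{k-2}\alpha^{-1}\epsilon^{-k}$.*

*(b) For $\epsilon=1-1/k$, we have $\mathcal N_{\rm ext}\ge n/(18\log_2(2k))$.*

*Consequently, the least $C_{\rm net}$ for which (1.2) holds for all $N\ge k\ge1$ and $\epsilon\in(0,1)$ lies between $c\,\alpha^{-1/2}$ and $C\alpha^{-1/2}$. This is true whether or not the centres must belong to the ball.*

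*Proof.* **Step 1: Rounding.** At the cost of a factor $2^k$, work in $B_+$. The origin covers all points with $\rho(x)\le D$, so assume $\rho(x)>D$. Put $h_j=2^j(D/k)^{1/\alpha}$. Let $j\ge0$ be the largest integer with
$$\sum_i\min(x_i,h_j)^\alpha\le D.$$
Some $x_i$ exceeds $h_j$, so $h_j^\alpha\le D$, that is, $2^{\alpha j}\le k$. Round each coordinate of $x$ down to a multiple of $h_j$. The resulting point $y$ lies in $B$, and $\rho(x-y)\le D$.

By maximality of $j$, we have $\sum_i\max(x_i,h_{j+1})^\alpha\le kh_{j+1}^\alpha+1-D$. The positive integers $m_i=\lfloor\max(x_i/h_{j+1},1)\rfloor$ therefore satisfy
$$\operatorname{av}m_i^\alpha\le R_j:=1+(D^{-1}-1)2^{-\alpha(j+1)}.\tag{4.4}$$
Given $j$ and $(m_i)$, there are at most $4^k$ possibilities for $y$.

**Step 2: Counting.** Let $Z_j$ be the number of solutions of (4.4) in positive integers, and put $X=R_j^n\le\epsilon^{-k}$. The unit cubes lying just below these solutions are disjoint subsets of $\{v\ge0:\rho(v)\le kR_j\}$. By (2.1),
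$$Z_j\le(kR_j)^n\,\frac{\Gamma(1+1/\alpha)^k}{\Gamma(1+n)}\le e^k\alpha^{-(k-1)/2}X.$$
Also $\prod_im_i\le X$, by the AM–GM inequality. With $\eta=1/(1+L)$,
$$Z_j\le\sum_{m_1\cdots m_{k-1}\le X}\frac X{m_1\cdots m_{k-1}}\le X^{1+\eta}\zeta(1+\eta)^{k-1}\le e^k(2+L)^{k-1}X.$$
Together these give $Z_j\le C^kW^{k-1}R_j^n$.

Since $2^{\alpha j}\le k$, we have $1-2^{-\alpha j}\ge(j\log2)/n$. Hence
$$\epsilon^kR_j^n\le\big(1-(1-D)(1-2^{-\alpha j})\big)^n\le2^{-(1-D)j}\le k\,2^{-(1-D+\alpha)j}.$$
From $1-D\ge\frac12\min(\alpha L,1)$ we get $1-D+\alpha\ge\alpha W/2$. Summing over the admissible $j$ gives $\sum_jR_j^n\le Ck\,\epsilon^{-k}/(\alpha W)$, which proves (a).

**Step 3: The Lower Bound.** Put $t=1/(\alpha\log_2(2k))$ and $m=\max(2,\lfloor t\rfloor)$, so that $m-1\ge t/3$. Consider the unit vectors
$$(j/m)^{1/\alpha}e_{2l-1}+(1-j/m)^{1/\alpha}e_{2l},\qquad1\le j<m,\quad1\le l\le k/2.$$
Vectors with different $l$ are at $\rho$-distance $2>2D$, so they cannot share a translate of $\epsilon B$.

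Suppose one of these vectors $x$ lies in $y+\epsilon B$. Then $|x_i-y_i|\le\epsilon x_i$ for at least one of its two nonzero coordinates. For that coordinate, $1/k\le y_i/x_i<2$. If $m>2$, distinct nonzero values of a given coordinate differ by a factor of at least
$$(1+1/m)^{1/\alpha}\ge2^{1/(m\alpha)}\ge2k.$$
Each translate thus contains at most two of our vectors, and this is trivially so when $m=2$. Hence $\mathcal N_{\rm ext}\ge\lfloor k/2\rfloor(m-1)/2\ge kt/18$, which proves (b).

**Step 4: Conclusion.** Part (a) and $W\le\alpha^{-1/2}$ give $\mathcal N\le(C\alpha^{-1/2}/\epsilon)^k$. For $k=1$ this bound is immediate. The sparse ball is a union of $\binom Nk$ copies of $B$, so $C\alpha^{-1/2}$ is admissible in (1.2). Conversely, (b) with $N=k=2$ forces $4C_{\rm net}^2\ge1/(18\alpha)$. ∎

Centres outside the ball cause no difficulty for RQIP.

**Corollary 4.3 (Test Vectors for RQIP).** *Let $0<p<\alpha<1$, $\delta\in(0,1)$ and $1\le k\le N$. There is a set of at most $A_n(3/\delta)^{k/p}\binom Nk$ vectors, each $k$-sparse, with the following property. Any matrix that satisfies (1.1) on this set, with $\delta(1-\delta)/6$ in place of $\delta$, has the $(\delta,k)$-RQIP.*

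*Proof.* On each support of size $k$, take the first net of Theorem 4.1 with $\epsilon^p=\delta/3$. Let $\Psi(x)$ be the middle term of (1.1), and let $E<\infty$ be the supremum of $|\Psi(x)-\|x\|_\alpha^p|$ over the sparse unit ball. Both $\Psi$ and $\|\cdot\|_\alpha^p$ are subadditive and $p$-homogeneous.

Given $x$ in that ball, choose a net point $y$ on the same support with $\|x-y\|_\alpha\le\epsilon$. Then $\|y\|_\alpha^p\le2$. Since $x-y$ is $k$-sparse, $\Psi(x-y)\le(1+E)\epsilon^p$. It follows that
$$E\le\frac{\delta(1-\delta)}3+\frac{(2+E)\delta}3,$$
which rearranges to $E\le\delta$. ∎

The factor $C_{\rm net}^k$ in the number of test vectors used in [13] can thus be replaced by a polynomial in $k/\alpha$. The other factors of (1.2) are necessary as $\epsilon\to0$ with $N,k,\alpha$ fixed. Indeed, keep only the points that have $k$ coordinates exceeding $2\epsilon$ in modulus. They fill a proportion $1-o(1)$ of each copy of $B$, and points from different copies cannot share a ball. By volume, every net then has at least $(1-o(1))\binom Nk\epsilon^{-k}$ points. This is a limit on nets, and it is not a lower bound on the number of rows.

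The proof in [13] identifies the size of a maximal separated set with the covering number. Only an inequality is needed there, so the lemma is unaffected. The two quantities can nevertheless be far apart: at $\epsilon=1/2$, Theorems 3.1 and 4.2 give $\mathcal P/\mathcal N\ge c^k\alpha^{2-k}$ for $k\ge2$.

Two gaps remain. For $k\ge2$, our results place $\sup_\epsilon\epsilon^k\mathcal N_{\rm ext}$ between $cn/\log(2k)$ and $Cn^{5/2}\log n$, and we have not determined the correct power of $n$. We also do not know whether the factor $2^k$ can be removed from Theorem 4.1 when the centres must lie in the ball.
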